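# Tamed Langevin Sampling without Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-time guarantees for tamed Langevin algorithms combine an isoperimetric inequality with a dissipativity condition on the target. We ask whether dissipativity can be dropped for the schemes wd-TULA and reg-TULA, which carry a confining term of their own. Let $a\in[1,2]$ be the exponent of that term, let $2\ell$ be the exponent of the taming factor, and let the Hessian of the potential grow at most like $|x|^m$. The answer changes at

$$m_*=2(2-a)\frac{\ell-1}{\ell+1}.$$

If $m<m_*$, every log-Sobolev target is sampled with KL bias $O(\lambda)$, uniformly in time, where $\lambda$ is the step-size. If $m>m_*$, there are smooth log-Sobolev targets for which the chain is geometrically ergodic, but its invariant law escapes to infinity along a sequence $\lambda\to0$. For $a=2$ this happens even for a target with Lipschitz gradient, which the untamed algorithm samples correctly. A Poincaré inequality is insufficient for every $a\in[1,2]$.

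## 1. Introduction

A standard way to sample from $\pi\propto e^{-u}$ on $\mathbb R^d$ is to discretize the Langevin equation

$$dX_t=-h(X_t)\,dt+\sqrt2\,dB_t,\qquad h=\nabla u. \tag{LSDE}$$

Euler's method gives the unadjusted Langevin algorithm

$$\theta_{n+1}=\theta_n-\lambda h(\theta_n)+\sqrt{2\lambda}\,\xi_{n+1}, \tag{ULA}$$

where the $\xi_n$ are independent standard Gaussian vectors. Vempala and Wibisono [20] proved that, for Lipschitz $h$, a log-Sobolev inequality alone gives a Kullback–Leibler (KL) bias of order $\lambda$ at all times.

For superlinear $h$, Euler's method can diverge [10]. Taming [11, 19, 4] replaces $h$ by a drift $h_\lambda$ of at most linear growth that converges to $h$ as $\lambda\to0$. Lytras and Sabanis [16] extended the isoperimetric analysis to this setting by splitting off a linear confining term and taming the remainder. Lytras and Mertikopoulos [14] allowed a weaker confining term, matched to the condition

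$$h(x)\cdot x\ge A|x|^a-C,\qquad a\ge1. \tag{WD}$$

**Contributions in the context of related work.** In these works the confining term serves to pass (WD) from $h$ to $h_\lambda$. However, once the taming exponent is large enough, that term makes $h_\lambda$ dissipative far from the origin whatever $h$ does. The chain then has an invariant law without any help from the target. This suggests the following question.

> *If the scheme supplies its own confinement, does the target still need to be dissipative?*

We are not aware of an earlier answer in either direction. The sharper step-size orders of [17, 15] require (WD) with $a=2$. The nonsmooth analysis of [13] assumes strong convexity at infinity, which implies it.

| | Hypothesis on $\pi$ | Dissipativity | KL bias at step $n$ |
|---|---|---|---|
| ULA [20] | LSI, Lipschitz $h$ | none | $O(\lambda)$ |
| sTULA [16] | LSI | $a=2$ | $O(\lambda)$ |
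| wd-TULA [14] | LSI | $a\ge1$ | $O(\lambda)$ |
| kTULA [17] | LSI | $a=2$ | $O(\lambda^{2-\varepsilon})$ |
| kTULA [15] | LSI | $a=2$ | $O(\lambda^2(n\lambda\vee\log n))$ |
| Theorem 1 | LSI, $m<m_*$ | none | $O(\lambda)$ |
| Theorem 2 | LSI, $m>m_*$ | none | no vanishing bound uniform in $n$ |
| Theorem 3 | PI, Lipschitz $h$ | none | no vanishing bound uniform in $n$ |

*Table 1. Assumptions and guarantees. LSI and PI denote the log-Sobolev and Poincaré inequalities. Further smoothness assumptions are omitted.*

The threshold has two consequences for the design of such schemes. First, a weaker confining term is safer. With $a=1$ and $\ell$ large enough, any log-Sobolev target with Hessian exponent $m<2$ is covered, whereas $a=2$ fails already for bounded Hessians. Second, taming can destroy the long-run accuracy of a sampler that was accurate without it, while leaving it geometrically ergodic.

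## 2. Setup and blanket assumptions

### 2.1. Notational conventions

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $B(x,r)$ for a Euclidean ball. The KL divergence and the relative Fisher information are

$$H_\pi(\nu)=\int\log\frac{d\nu}{d\pi}\,d\nu,\qquad I_\pi(\nu)=\int\Big|\nabla\log\frac{d\nu}{d\pi}\Big|^2d\nu .$$

Total variation takes values in $[0,1]$. Positive constants $c,C$ may change from line to line, and never depend on $\lambda$, on time or on position.

### 2.2. Blanket assumptions

**Assumption 1.** The potential $u$ is $C^2$, the function $e^{-u}$ is integrable, and $\|\nabla^2u(x)\|\le L\langle x\rangle^m$ for some $L>0$ and $m\ge0$.

This is the polynomial Lipschitz condition of [14], where $m$ is called $l'$. It gives $|h|\le C\langle x\rangle^{m+1}$ and $|u|\le C\langle x\rangle^{m+2}$.

**Assumption 2.** The parameters of the scheme satisfy $A>0$, $1\le a\le2$ and $2\ell>m+1$.

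Since (WD) is not assumed, $A$ and $a$ are free design parameters. The upper bound on $a$ and the lower bound on $\ell$ give the tamed drift at most linear growth.

The two isoperimetric conditions are

$$H_\pi(\nu)\le\frac1{2C_{\rm LSI}}I_\pi(\nu)\quad\text{for all }\nu\ll\pi, \tag{LSI}$$

$$\operatorname{Var}_\pi(f)\le\frac1{C_{\rm PI}}\int|\nabla f|^2d\pi\quad\text{for all smooth }f. \tag{PI}$$

### 2.3. The failure of dissipativity

Isoperimetry does not imply (WD). For $0\le m<2$, take a smooth planar potential given for $r\ge1$, in polar coordinates, by

$$u=r^{m+2}(2+\sin\psi),\qquad \psi=\phi+9\log r .$$

The radial and angular components of $h$ are $r^{m+1}\big((m+2)(2+\sin\psi)+9\cos\psi\big)$ and $r^{m+1}\cos\psi$. They never vanish together, so $|h|^2\ge cu$ for $r\ge1$, and (LSI) holds by Lemma A.3 below. Yet $h(x)\cdot x\to-\infty$ along the spiral $\cos\psi=-1$.

## 3. Tamed schemes and main results

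### 3.1. The schemes

Define the taming factor and the taming radius by

$$g(x)=\frac1{1+\sqrt\lambda\,|x|^{2\ell}},\qquad R=\lambda^{-1/(4\ell)} .$$

We study the recursion $\theta_{n+1}=\theta_n-\lambda h_\lambda(\theta_n)+\sqrt{2\lambda}\,\xi_{n+1}$, with either of the two drifts of [14]:

$$h_\lambda=g\,h+(1-g)A\langle x\rangle^{a-2}x, \tag{wd-TULA}$$

$$h_\lambda=g\,\nabla\big(u+\lambda|x|^{2\ell+1}\big)+(1-g)A\langle x\rangle^{a-2}x. \tag{reg-TULA}$$

For $a=2$, the first is sTULA [16]. The two drifts differ by at most $(2\ell+1)\sqrt\lambda$, and every result below holds for both. We write $P$ for the transition kernel and $\mu_n$ for the law of $\theta_n$.

Stability requires nothing further from the target.

**Proposition 1.** *Under Assumptions 1 and 2, for all small $\lambda$ the chain is geometrically ergodic. It has a unique invariant law $\pi_\lambda$, and $\mu_n\to\pi_\lambda$ in total variation from every initial law.*

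Accuracy is governed by $m_*=2(2-a)(\ell-1)/(\ell+1)$.

### 3.2. Taming below the threshold

**Theorem 1.** *Suppose that Assumptions 1 and 2 and (LSI) hold, that $m<m_*$, and that $\mu_0$ is a nondegenerate Gaussian. There are $\lambda_0,C>0$ such that, for all $\lambda\le\lambda_0$ and $n\ge0$,*

$$H_\pi(\mu_n)\le e^{-C_{\rm LSI}\lambda n}H_\pi(\mu_0)+C\lambda .$$

*Every polynomial moment of $\mu_n$ is bounded uniformly in $n$ and $\lambda\le\lambda_0$, and $H_\pi(\pi_\lambda)\le C\lambda$.*

Thus KL accuracy $\varepsilon$ is reached after $O(\varepsilon^{-1}\log(1/\varepsilon))$ steps and is kept thereafter. Pinsker's and Talagrand's inequalities give biases of order $\sqrt\lambda$ in total variation and in $W_2$. For $a=1$ the hypothesis reads $m<2$ and $\ell>(2+m)/(2-m)$, so the theorem covers all the examples of Section 2.3.

### 3.3. Taming above the threshold

We say that *the invariant laws escape* if there are step-sizes $\lambda_j\to0$ such that

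$$\pi_{\lambda_j}\big(B(0,R_j)\big)\le e^{-R_j},\qquad R_j=\lambda_j^{-1/(4\ell)} .$$

In that case $\|\pi_{\lambda_j}-\pi\|_{\rm TV}\to1$. By Proposition 1, no initialization then gives a bias that vanishes uniformly in time.

**Theorem 2.** *Let $A,a,\ell$ and $m\ge0$ satisfy Assumption 2, and suppose that $m>m_*$ or $a=2$. There are a dimension $d$ and a potential $u\in C^\infty(\mathbb R^d)$ such that:*

1. *$\|D^nu(x)\|\le C_n\langle x\rangle^m$ for every $n\ge2$;*
2. *$\pi$ satisfies (LSI);*
3. *the invariant laws escape.*

*If $a=2$ or $\ell<1$, one can take $d=4$ and each derivative of order at least two bounded.*

**Theorem 3.** *Let $A>0$, $a\in[1,2]$ and $\ell>1/2$. There is a smooth potential on $\mathbb R^4$, with each derivative of order at least two bounded, such that $\pi$ satisfies (PI) and the invariant laws escape.*

These targets satisfy the smoothness and growth assumptions of [14], and those with bounded Hessian are also weakly convex. Dissipativity is the only missing hypothesis. Since $m_*<2$, no admissible choice of parameters covers all log-Sobolev targets with $m=2$, the growth of a quartic potential. The counterexample for $a=2$ also applies to kTULA (Remark C.5).

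**Scope.** We leave open the equality case $m=m_*$ for $a<2$. The threshold concerns all dimensions together, since the dimension of our examples grows as $m$ decreases to a positive $m_*$. We do not track the dimension in Theorem 1. Theorems 2 and 3 concern the long-run law, and do not rule out guarantees over horizons polynomial in $1/\lambda$.

## 4. Proof outline and technical innovations

Let $\Psi$ be the radial function with $\nabla\Psi=A|x|^{2\ell}\langle x\rangle^{a-2}x$. The drift of wd-TULA is exactly

$$h_\lambda=g\,\nabla(u+\sqrt\lambda\,\Psi).$$

So the scheme moves in a regularized potential at the position-dependent temperature $1/g$. Regularization can create wells where $u$ slopes downhill away from the origin, and the temperature gradient can pump mass into them.

Under (LSI), reaching the radius $R$ has probability $e^{-cR^2}$. Everything depends on how this compares with the worst-case return time. Its logarithm turns out to be roughly

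$$D=\rho^{a+m/2},\qquad\text{where}\quad \rho^{2\ell+a-2-m/2}=R^{2\ell}.$$

For $\ell>1$, the number $D$ is a smaller power of $R$ than $R^2$ exactly when $m<m_*$.

**Case 1: Below the threshold.**

1. We turn (LSI) into the pointwise inequality $|h|^2\ge cu$ at infinity (Lemma A.3).
2. Outside the radius $\rho$, the tamed drift is weak enough that the chain can be steered to the lowest point of the sphere of that radius.
3. From there it can descend $u$ against the confining term. The total logarithmic cost is $O(D\log R)$ (Lemma B.2).
4. Comparing exits with returns gives uniform moments, and an entropy recursion finishes the proof.

**Case 2: Above the threshold.**

1. We build a planar *ratchet*: a potential without critical points on which the tamed dynamics drifts uphill (Lemma C.1).
2. We wind a long stretch of it into a bounded region, using $k$ circles coupled like gears. A screw symmetry excludes critical points, and for large $k$ the winding costs only a small power in the Hessian bound (Lemma C.2).
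3. One Lyapunov function for the discrete chain shows that the entrance to the ratchet has very small stationary mass (Lemmas C.3 and C.4).
4. The entrance is comparatively easy to reach from the center, so the center has small mass too.

Transport by a nonuniform temperature goes back to Büttiker [5] and Landauer [12], and the flashing ratchet to Ajdari and Prost [1]. Our winding resembles Nesterov's Chebyshev–Rosenbrock functions [9]. Comparing entrance and exit costs is the method of Freidlin and Wentzell [8]. The new points are that taming produces such a ratchet on a log-Sobolev target, and that its depth matches the general upper bound in exponent.

Auxiliary notation is local to each appendix.

## Appendix A. Preliminary steps and lemmas

Assumptions 1 and 2 are in force and $\lambda$ is small. Since $g\le\min\{1,(R/|x|)^{2\ell}\}$,

$$g|h|\le CR^{m+1}\le C\lambda^{-1/2},\qquad |h_\lambda-gh|\le C\langle x\rangle^{a-1}. \tag{A.1}$$

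For $\Delta=-\lambda v+\sqrt{2\lambda}\,\xi$, a vector $w$ and $0\le\lambda H\le1/4$,

$$\log\mathbb E\,e^{w\cdot\Delta+H|\Delta|^2/2}\le\lambda\big(|w|^2-w\cdot v+2dH+\lambda H|2w-v|^2\big). \tag{A.2}$$

Indeed, tilting by $e^{w\cdot\Delta}$ moves the mean of $\Delta$ to $\lambda(2w-v)$, and the remaining Gaussian integral is explicit.

### A.1. Stability

**Lemma A.1.** *Let $V(x)=e^{A|x|/10}$ and $r_*=C_*R^{2\ell/(2\ell+a-m-2)}$, with $C_*\ge1$ large. Then*

$$PV\le(1-c\lambda)V+e^{Cr_*}\mathbf 1_{B(0,r_*)} .$$

*Consequently $P^nV\le V+e^{Cr_*}$ for all $n$, and the expected time to reach $B(0,r_*)$ from $x$ is at most $V(x)/(c\lambda)$.*

*Proof.* For $|x|\ge r_*$ we have $g\le1/2$ and $g|h|\le A|x|^{a-1}/8$. Hence

$$h_\lambda(x)\cdot x\ge\tfrac A5|x|^a. \tag{A.3}$$

Use $|x+\Delta|\le|x|+x\cdot\Delta/|x|+|\Delta|^2/(2|x|)$ together with (A.1)–(A.3). This gives

$$\log\frac{PV}V\le\lambda\Big(-\frac{A^2}{100}|x|^{a-1}+\frac C{|x|}+C\lambda|x|^{a-1}\Big)\le-c\lambda .$$

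Inside the ball, $PV\le e^{Cr_*}$ by (A.1). The consequences follow by iteration and optional stopping. ∎

*Proof of Proposition 1.* The transition density is positive and continuous. The chain is therefore irreducible and aperiodic, and compact sets are small. Under these conditions the drift inequality of Lemma A.1 implies geometric ergodicity [18, Theorem 15.0.1]. ∎

### A.2. Following a path

Given a rectifiable path, mark points $z_0,\dots,z_j$ at arc-lengths $0,1,2,\dots$ and at its end. Put $G_i=1+\sup_{B(z_i,3)}|h_\lambda|$, and call $\sum_iG_i$ the *cost* of the path.

**Lemma A.2.** *There is $C_d$, depending only on $d$, with the following property. If $\lambda\max_iG_i\le1/C_d$, then for some $n\le(j+1)/\lambda$ the $n$-step transition density satisfies*

$$P^n(x,y)\ge e^{-C_d\,\mathrm{cost}}\qquad\text{for all }x\in B(z_0,1),\ y\in B(z_j,1).$$

*Moreover, $\pi_\lambda(B(z_0,1))\le e^{C_d\,\mathrm{cost}}\,\pi_\lambda(B(z_j,1))$.*

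*Proof.* Constants here depend only on $d$. Suppose that $|h_\lambda|\le G$ on $B(z,3)$, where $G\ge1$, and let $x,y\in B(z,2)$. Choose $n$ with $T=n\lambda\in[c/G,2c/G]$.

Let $(Y_i)$ be the Gaussian walk with step covariance $2\lambda I$, started at $x$ and conditioned on $Y_n=y$. Then $P^n(x,y)$ equals the density of the unconditioned walk, which is at least $e^{-CG}$, times $\mathbb Ee^{-Z}$, where

$$Z=\sum_{i<n}\Big(\tfrac12h_\lambda(Y_i)\cdot(Y_{i+1}-Y_i)+\tfrac\lambda4|h_\lambda(Y_i)|^2\Big).$$

For small $c$, the bridge stays in $B(z,3)$ with probability at least $1/2$. On that event $Z=Z'$, where $Z'$ is defined with $h_\lambda\mathbf 1_{B(z,3)}$ in place of $h_\lambda$.

Given the past, the bridge increment has mean $(y-Y_i)/(n-i)$ and covariance at most $2\lambda I$. Also $\mathbb E|y-Y_i|\le4(n-i)/n+\sqrt{2d\lambda(n-i)}$. Separating the means from the martingale part gives

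$$\mathbb E|Z'|\le C(G+G\sqrt T+G^2T)\le CG .$$

Jensen's inequality, conditionally on the event, yields $P^n(x,y)\ge e^{-CG}$. Chain this bound through the balls $B(z_i,1)$. The last assertion follows by invariance. ∎

### A.3. Isoperimetry and relative entropy

We use the following standard facts.

- If $u$ is bounded below and $\liminf_{|x|\to\infty}(\frac12|h|^2-\Delta u)>0$, then (PI) holds [2, Corollary 1.6].
- (PI) and a log-Sobolev inequality with an additive defect together imply (LSI) [3, Proposition 5.1.3].
- (LSI) implies $W_2^2(\nu,\pi)\le2H_\pi(\nu)/C_{\rm LSI}$ [3, Theorem 9.6.1].
- Under (LSI), the semigroup $T_t$ of (LSDE) is a contraction from $L^2(\pi)$ to $L^q(\pi)$ for $q=1+e^{2C_{\rm LSI}t}$ [3, Theorem 5.2.3].

The sufficiency in the next lemma is classical; see [6]. The necessity is a fixed-temperature relative of the link with Polyak–Łojasiewicz inequalities in [7].

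**Lemma A.3.** *If $m<2$, then (LSI) holds if and only if, for some $c_0>0$,*

$$u\ge c_0|x|^2\quad\text{and}\quad|h|^2\ge c_0u\qquad\text{outside a compact set}. \tag{A.4}$$

*Proof.* Assume (LSI). Fix an even smooth bump $\psi$ with $\int\psi^2=1$. Let $\nu_x$ have density $\epsilon^{-d}\psi((\cdot-x)/\epsilon)^2$, where $\epsilon=\langle x\rangle^{-m/2}$. Taylor's formula gives

$$H_\pi(\nu_x)=u(x)+d\log(1/\epsilon)+O(1),\qquad I_\pi(\nu_x)\le4|h(x)|^2+C\langle x\rangle^m .$$

The $W_2$ inequality now gives $u\ge c|x|^2-C$, and (LSI) gives $u\le C(|h|^2+\langle x\rangle^m)$. Since $m<2$, (A.4) follows.

Conversely, (A.4) implies $\Delta u=o(|h|^2)$ at infinity, hence (PI). Let $f$ be smooth and compactly supported with $\int f^2d\pi=1$, and put $\psi=f\sqrt\pi$. Then

$$\int|\nabla f|^2d\pi=\int\Big(|\nabla\psi|^2+\big(\tfrac14|h|^2-\tfrac12\Delta u\big)\psi^2\Big)dx .$$

The Euclidean log-Sobolev inequality $\int\psi^2\log\psi^2\le\int|\nabla\psi|^2+C$ therefore gives

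$$\int f^2\log f^2\,d\pi\le\int\big(|\nabla\psi|^2+u\psi^2\big)dx+C\le C\int|\nabla f|^2d\pi+C .$$

This defective inequality and (PI) imply (LSI). ∎

The following is a version of the one-step estimate of [20, 16, 14]. We prove it here to show that it needs no dissipativity.

**Lemma A.4.** *If $m<2$ and (LSI) holds, then for every law $\mu$,*

$$H_\pi(\mu P)\le e^{-C_{\rm LSI}\lambda}H_\pi(\mu)+C\lambda^2\int\langle x\rangle^Cd\mu .$$

*Proof.* By (A.4), $u$ is coercive and $\Delta u-|h|^2$ is bounded above, so (LSDE) does not explode. Let $K(x)$ be the KL divergence of $P(x,\cdot)$ with respect to $T_\lambda(x,\cdot)$. Girsanov's theorem and the bound $|h-h_\lambda|\le C\sqrt\lambda\langle x\rangle^C$ give

$$K(x)\le\frac14\int_0^\lambda\mathbb E\big|h(x-th_\lambda(x)+\sqrt2B_t)-h_\lambda(x)\big|^2dt\le C\lambda^2\langle x\rangle^C .$$

For bounded $\varphi$, put $\psi=T_\lambda e^{\varphi/2}$ and $q=1+e^{2C_{\rm LSI}\lambda}$. The variational formula for entropy gives $P\varphi\le2\log\psi+2K$. The same formula and hypercontractivity give

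$$\int\log\psi^q\,d\mu\le H_\pi(\mu)+\frac q2\log\int e^\varphi d\pi .$$

Hence $\int\varphi\,d(\mu P)-\log\int e^\varphi d\pi\le\frac2qH_\pi(\mu)+2\int K\,d\mu$. Take the supremum over $\varphi$ and use $2/q\le e^{-C_{\rm LSI}\lambda}$. ∎

## Appendix B. Proofs for convergence below the threshold

The condition $0\le m<m_*$ implies $a<2$, $\ell>1$, $m<2$ and $m+2<2\ell$. Thus (A.4) holds. Normalize $\min u=1$.

Take $\rho$ and $D$ as in Section 4. Then $R\le\rho\le r_*$, and

$$D=R^{2\ell}\rho^{m+2-2\ell}\le R^{2-c},\qquad r_*^a=CR^{2\ell}r_*^{m+2-2\ell}\le CD. \tag{B.1}$$

Let $U=\varepsilon_0R^2$, with $\varepsilon_0$ so small that $\{u<2U\}\subset B(0,R)$. Call $\mathcal C=\{u\le U\}$ the *core*. By (B.1), $D\log R=o(U)$, and also $U=o(1/\lambda)$.

### B.1. Leaving the core

**Lemma B.1.** *Fix $\vartheta\in(0,1/8]$ and put $W_\vartheta=e^{\vartheta\min(u,2U)}$. On $\{u<2U\}$,*

$$PW_\vartheta\le(1-\lambda)W_\vartheta+C\lambda .$$

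*Proof.* A step $\Delta$ longer than $1$ has probability at most $e^{-c/\lambda}$, so such steps contribute at most $\lambda$. For the other steps,

$$u(x+\Delta)\le u(x)+h\cdot\Delta+C\langle x\rangle^m|\Delta|^2 .$$

Here $g\ge1/2$ and $\lambda(|h|^2+|h_\lambda|^2)\le C$. By (A.2),

$$PW_\vartheta\le\lambda+W_\vartheta\exp\Big(\lambda\big[(\vartheta^2-\tfrac\vartheta2)|h|^2+C\langle x\rangle^{a-1}|h|+C\langle x\rangle^m\big]\Big).$$

Since $a,m<2$, (A.4) makes the bracket at most $-2$ outside a fixed compact set. On that set, the bracket and $W_\vartheta$ are bounded. ∎

### B.2. Returning to the core

**Lemma B.2.** *The expected time to reach $\mathcal C$ from $x$ is at most $e^{CD\log R}V(x)$.*

*Proof.* If $d=1$, (A.4) implies $h(x)x\ge cx^2$ for large $|x|$. Then (A.3) holds off $\mathcal C$, and the computation in Lemma A.1 proves the claim. Assume now that $d\ge2$.

*Step 1: a submartingale inside the radius $\rho$.* Let $\mathcal O=B(0,\rho)\setminus\mathcal C$. Put $\kappa=C_1D$ with $C_1$ large, and $Y=u^{-\kappa}\le1$. For $x\in\mathcal O$, define

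$$v=-\kappa\sqrt{c_0/u}\;\frac h{|h|},\qquad x'=x+\lambda(v-h_\lambda)+\sqrt{2\lambda}\,\xi .$$

Since $u\le C\rho^{m+2}$, we have $|v|\ge cC_1\rho^{a-1}$. Moreover $|v||h|\ge c_0\kappa$, $\rho^m=o(D)$ and $\lambda(|v|^2+|h_\lambda|^2)\le C$. Taylor's formula and (A.1) give

$$\mathbb Eu(x')\le u(x)-\lambda\big(|v||h|-C\rho^{a-1}|h|-C\rho^m\big)\le u(x)-\tfrac12\lambda c_0\kappa .$$

The law of $x'$ has entropy $\lambda|v|^2/4$ relative to $P(x,\cdot)$. The variational formula and Jensen's inequality yield

$$\log PY(x)\ge-\kappa\log\mathbb Eu(x')-\tfrac\lambda4|v|^2\ge\log Y(x)+\tfrac\lambda4|v|^2\ge\log Y(x)+\lambda .$$

Let $\sigma$ be the exit time from $\mathcal O$ and $n=\lceil\lambda^{-2}\rceil$. Optional stopping gives

$$Y(x)\le\mathbb E_x[Y(\theta_\sigma);\,\sigma\le n]+e^{-1/\lambda}. \tag{B.2}$$

On $\mathcal O$ we have $Y\ge e^{-CD\log R}$, and a step longer than $1$ has probability at most $e^{-c/\lambda}$. So, with probability at least $e^{-CD\log R}$, the chain reaches $\mathcal C$ or the shell $\{\rho\le|x|\le\rho+1\}$ within $n$ steps.

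*Step 2: reaching the lowest point of the sphere.* Let $x_*$ minimize $u$ over $\{|x|\ge\rho\}$, and put $u_*=u(x_*)$. By (A.4) there are no critical points in this region, so $|x_*|=\rho$.

Join any $x$ with $\rho\le|x|\le r_*+1$ to $x_*$, first radially and then along the sphere. By (A.1) and (B.1), the cost of this path is at most

$$C\int_{\rho/2}^{2r_*}\big(R^{2\ell}r^{m+1-2\ell}+r^{a-1}\big)dr\le CD .$$

Put $\delta=4\sqrt{u_*/c_0}\,/\kappa$, so that $c/\kappa\le\delta\le1/2$. On the ball $\mathcal B$ of radius $\delta/2$ centered at $x_*-\delta h(x_*)/|h(x_*)|$,

$$u\le u_*-\tfrac\delta2\sqrt{c_0u_*}+C\rho^m\delta^2\le(1-1/\kappa)u_* .$$

By Lemma A.2, the chain goes from $x$ to $\mathcal B$ within $\lambda^{-C}$ steps with probability at least $e^{-CD}$.

*Step 3: descending.* We have $\mathcal B\subset B(0,\rho)$ and $Y\ge e\,u_*^{-\kappa}$ on $\mathcal B$, while $Y\le u_*^{-\kappa}$ on $\{|x|\ge\rho\}$. By (B.2), the chain goes from $\mathcal B$ to $\mathcal C$ within $n$ steps with probability at least $u_*^{-\kappa}\ge e^{-CD\log R}$.

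*Step 4: repeated attempts.* By Steps 1–3, from every point of $B(0,r_*)$ the core is reached within $\lambda^{-C}$ steps with probability at least $e^{-CD\log R}$. After a failed attempt, wait until the chain is in $B(0,r_*)$ and try again. By Lemma A.1, an attempt and the subsequent wait have expected length at most $e^{Cr_*}\le e^{CD}$. Adding the initial time to reach $B(0,r_*)$ proves the claim. ∎

### B.3. Moment bounds and convergence

*Proof of Theorem 1.* Let $x\in\mathcal C$ and $n_1=\lfloor e^{U/8}\rfloor$. Lemma B.1 with $\vartheta=1/8$ and optional stopping give

$$\mathbb P_x\Big(\max_{n\le n_1}u(\theta_n)\ge2U\Big)\le(e^{U/8}+Cn_1)e^{-U/4}\le Ce^{-U/8}. \tag{B.3}$$

Let $n>n_1$. By Lemmas A.1 and B.2 and Markov's inequality, the chain avoids $\mathcal C$ throughout $[n-n_1,n]$ with probability at most $e^{CD\log R}/n_1$. If it visits $\mathcal C$ in that interval, apply (B.3) at the first visit. Since $D\log R=o(U)$, we obtain

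$$\mathbb P_x\big(u(\theta_n)\ge2U\big)\le e^{-U/10}\qquad\text{for all }n. \tag{B.4}$$

Now let $W=W_{1/20}$. On $\{u\ge2U\}$ we have $PW\le W=(1-\lambda)W+\lambda e^{U/10}$. Lemma B.1 and (B.4) give

$$\mathbb E_xW(\theta_{n+1})\le(1-\lambda)\mathbb E_xW(\theta_n)+C\lambda,$$

so $\mathbb E_xW(\theta_n)\le W(x)+C$. Integrating the resulting tail bound gives, for every $j$,

$$\mathbb E_x\min\{u(\theta_n),2U\}^j\le C_j\,u(x)^j .$$

This last inequality is trivial for $x\notin\mathcal C$, so we may integrate it against $\mu_0$. Hence all moments of $\min\{u(\theta_n),2U\}$ are uniformly bounded, and $\mathbb P(u(\theta_n)\ge2U)\le C_jU^{-2j}$.

Lemma A.1 also gives $\mathbb E|\theta_n|^{2j}\le C_jr_*^{2j}\le C_jU^{2j}$. Use (A.4) on $\{u<2U\}$ and Cauchy–Schwarz on its complement. We get $\mathbb E|\theta_n|^j\le C_j$.

Lemma A.4 now reads $H_\pi(\mu_{n+1})\le e^{-C_{\rm LSI}\lambda}H_\pi(\mu_n)+C\lambda^2$, and iteration gives the stated bound. The bound for $\pi_\lambda$ follows from Proposition 1 and lower semicontinuity of entropy. ∎

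## Appendix C. Proofs for escape above the threshold

Parameters are chosen in this order: an integer $k\ge1$, the data of Lemma C.1, a small $\kappa>0$, a small $\delta\in(0,1/8]$, a large integer $M$, and a large radius $\rho$. In this appendix, constants $c,C$ do not depend on $\delta$, $M$ or $\rho$.

### C.1. A planar ratchet

In the next lemma $S$ is a sawtooth, $\chi$ switches it off far from the origin, and $\omega$ is a small uphill slope. The function $q_0$ measures progress uphill.

**Lemma C.1.** *There are constants $K\ge2$ and $\Lambda,\omega,c_3>0$, and smooth functions $S,\beta,\chi,q_0$, with the following properties.*

- *$S$ and $\beta$ are $\Lambda$-periodic, $S\ge1$, $S'\ge-1$, and $\beta$ has mean $\bar\beta>0$.*
- *$0\le\chi\le1$, $\chi'<0$ on $(-\infty,2K)$, and $\chi=0$ on $[2K,\infty)$.*
- *$q_0(s,t)-t$ is $\Lambda$-periodic in $t$. Also $\partial_sq_0\ge0$ for $s\le0$, and $\partial_sq_0\le0$ for $s\ge3K$.*

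*Moreover, for $s\in[-1,3K+1]$, $\sigma\in[2,k+4]$ and $r=\sqrt{s^2+\sigma^2}$, the planar field*

$$b^0=-r^{-2\ell}\,\nabla\big(\omega t+S(t)\chi(s)\big)-(Ar^{a-2}s,\,0)$$

*satisfies*

$$b^0\cdot\nabla q_0\ge\beta(q_0)|\nabla q_0|^2+c_3 .$$

*Proof.* We choose $J\ge100$ large, and then $K$ large. Set $\Lambda=J^2K^a$ and $w=12JK$, and write $\|t\|=\operatorname{dist}(t,\Lambda\mathbb Z)$.

Choose $S$ with $1\le S\le2\Lambda$, with $-1\le S'\le\Lambda/w$, and with $S'=-1$ for $\|t\|\ge w$. Choose $\chi$ with $|\chi'|\le2/K$ everywhere, and with $\chi\ge1/2$ and $|\chi'|\le\Lambda^{-2}$ on $(-\infty,K]$.

Then $r^{-2\ell}S|\chi'|$ is at most $2/\Lambda$ for $s\le K$, and at most $4J^2K^{-2\ell}s^{a-1}$ for $s\ge K$. For $K$ large given $J$, it follows that

$$b^0_s\le-c_1\ \text{ for }s\ge1,\qquad|b_s^0|\le C_1K^{a-1}.$$

The constants $c_1,C_1$, and $c_2,C_2$ below, are independent of $J$ and $K$. Put $\omega=\min\{1/4,c_1/2\}$ and

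$$q_0=t+J\alpha(t)\psi_1(s)-\psi_2(s),$$

where the smooth functions involved are as follows:

- $\alpha\in[0,1]$ is periodic, equals $1$ for $\|t\|\le w$, vanishes for $\|t\|\ge2w$, and has $|\alpha'|\le2/w$;
- $\psi_1(0)=\psi_2(0)=0$ and $0\le\psi_1',\psi_2'\le1$;
- $\psi_1'=1$ for $s\le2K$ and $\psi_1'=0$ for $s\ge3K$;
- $\psi_2'=0$ for $s\le1$ and $\psi_2'=1$ for $s\ge2$.

The sign conditions on $\partial_sq_0$ hold. On the strip, $|q_0-t|\le w/2$ and $1/2\le\partial_tq_0\le3/2$.

Suppose that $\|t\|\ge2w$. Then $\nabla q_0=(-\psi_2',1)$, and

$$b^0\cdot\nabla q_0=-\psi_2'b_s^0+r^{-2\ell}(\chi-\omega).$$

This is at least $(k+6)^{-2\ell}/4$ for $s\le2$, and at least $c_1/2$ for $s\ge2$. So it is at least $c_2|\nabla q_0|^2$.

For general $t$, we have $b_t^0\ge-1$ unless $\|t\|\le w$ and $s\le2K$. In that exceptional region, $b_t^0\ge-1-JK^{a-1}/12$ and $|\nabla q_0|\ge J-1$. Thus, everywhere on the strip,

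$$b^0\cdot\nabla q_0\ge-C_2K^{a-1}|\nabla q_0|^2 .$$

Define $\beta_0(q)=c_2$ for $\|q\|\ge3w$, and $\beta_0(q)=-C_2K^{a-1}$ otherwise. We have shown that $b^0\cdot\nabla q_0\ge\beta_0(q_0)|\nabla q_0|^2$. The mean of $\beta_0$ is at least $c_2-72(c_2+C_2)/J$, which is positive for large $J$. For small $c_3$, take a smooth periodic $\beta\le\beta_0-4c_3$ with positive mean. ∎

### C.2. Winding the ratchet

Set $d=2k+2$, $N=M^k$, $\bar N=M^{k+2}$ and $\Theta=10/\kappa$. Use coordinates

$$X=(s,y,z_1,\dots,z_k)\in\mathbb R^2\times\mathbb C^k,\qquad z_i=r_ie^{\mathrm i\phi_i}.$$

Let $\zeta$ be the smooth step from $0$ to $1$ given on $(0,1)$ by $e^{-1/x}/(e^{-1/x}+e^{-1/(1-x)})$. It satisfies $\zeta(1/2)=1/2$, and $\zeta'\ge\zeta$ on $[0,1/2]$. Let $Q\ge0$ be smooth and convex, vanishing exactly on $(-\infty,0]$, with $Q(1)\ge1$.

Put $\phi_0=\zeta(y-2)$. For $1\le i\le k$, let $e_i$ be the representative of least absolute value of the angle $\phi_i-M\phi_{i-1}$. Define

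$$E=\sum_{i=1}^k\big[(r_i-1)^2+e_i^2\big]+Q(-s)+Q(s-3K)+Q(y-3),$$

with $E=\infty$ if some $z_i=0$. Where $E=0$, each circle turns $M$ times faster than the preceding one.

The tube $\mathcal T=\{E<3/4\}$ is bounded uniformly in $M$, and $E$ is smooth on it. So is

$$t=N\phi_0(y)+\sum_{i=1}^kM^{k-i}e_i, \tag{C.1}$$

which is a real-valued determination of the angle $\phi_k$. In particular, the derivatives of $t$ are bounded uniformly in $M$.

Choose a smooth nondecreasing $\Xi_0$ that is the identity on $[0,1/3]$ and constant on $[1/2,\infty]$. Choose a smooth $\Xi_1\in[0,1]$ that is $1$ on $[0,1/4]$ and $0$ on $[1/3,\infty]$. Define

$$f=\zeta(y-1)F,\qquad F=y+\omega N\phi_0(y)+\Theta N\,\Xi_0(E)+\Xi_1(E)S(t)\chi(s).$$

The function $f$ is smooth on $\mathbb R^d$, vanishes for $y\le1$, and is affine for $y\ge4$. It satisfies

$$0\le f\le CN+|X|,\qquad\|D^nf\|\le C_nNM^n\quad(n\ge1). \tag{C.2}$$

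**Lemma C.2.** *For $M$ large and $0<\nu\le1/\bar N$,*

$$|\nu X+\nabla f(X)|\ge c\big(\nu|X|+\min\{f(X),1\}\big).$$

*Proof.* The case $y\le1$ is trivial.

If $y>1$ and $X\notin\mathcal T$, then $f$ locally depends only on $y$, and $\partial_yf\ge\frac12\min\{f,1\}$. Also $X\cdot\nabla f\ge0$, which gives the claim.

If $X\in\mathcal T$ and $1<y\le3/2$, then the $y$-component of $\nu X+\nabla f$ is at least $\nu+f$. This suffices because $\mathcal T$ is bounded.

It remains to prove that $|\nabla f|\ge c$ on $\mathcal T\cap\{y\ge3/2\}$. Consider the screw field

$$Z=\partial_y+\phi_0'(y)\sum_iM^i\partial_{\phi_i}.$$

It annihilates $s$, $r_i$ and $e_i$, and satisfies $Zt=N\phi_0'$, $ZE\ge0$ and $|Z|\le C(1+N\phi_0')$. For large $M$, we also have $\partial_EF=\Theta N\Xi_0'+\Xi_1'S\chi\ge0$. Hence

$$ZF\ge1+N\phi_0'\,(\omega-\Xi_1\chi).$$

If $\Xi_1\chi\le\omega/2$, this gives $Zf\ge c|Z|$. Otherwise $-1\le s\le2K-c$ and $\partial_sE\le0$, so $\partial_sf\le\frac12\Xi_1S\chi'\le-c$. ∎

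### C.3. The target

We use one of four parameter choices. The exponent $\vartheta$ is needed only at the end of the proof.

| Case | $m$ | $k$ | $p$ | $\vartheta$ |
|---|---|---|---|---|
| Theorem 2, $a=2$ | $0$ | $1$ | $2$ | $0$ |
| Theorem 2, $\ell<1$ | $0$ | $1$ | $2$ | $1$ |
| Theorem 3 | $0$ | $1$ | $a+\frac{2-a}{2\ell}$ | $\frac1{2\ell}$ |
| Theorem 2, $a<2$ and $\ell\ge1$ | in $(m_*,2)$ | large | $2$ | just below $1/\ell$ |

Decreasing $m$ only strengthens Theorem 2, so these cases suffice. In each row, $1<p\le2$, $0\le\vartheta\le1$ and $2\ell\vartheta<p$. In the last row we require

$$2+\vartheta\Big(a-2-\frac m2\Big)<a+\frac m2\cdot\frac k{k+2}. \tag{C.3}$$

This can be arranged because, at $\vartheta=1/\ell$ and $k=\infty$, it is exactly the condition $m>m_*$.

Take radii $\rho_j\to\infty$, with $\rho_1$ large. If $m=0$, let $M_j=M$ be one large constant. If $m>0$, let $M_j=\lfloor\rho_j^{m/(2k+4)}\rfloor$. Let $f_j,\bar N_j$ be the corresponding objects, and define

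$$u(x)=\frac{\langle x\rangle^p}p+\sum_ju_j(x),\qquad u_j(x)=\rho_j^2\bar N_j\,f_j(x/\rho_j).$$

The radii are chosen inductively so that

$$\rho_{j+1}\ge\rho_j^2,\qquad\sum_{i\le j}\|\nabla u_i\|_\infty\le\log\rho_{j+1}. \tag{C.4}$$

Since $u_j$ vanishes on $B(0,\rho_j)$, the sum is locally finite.

*Derivative bounds.* For $n\ge2$, (C.2) gives $\|D^nu_j\|\le C_n\bar N_j^2$. These derivatives are supported in disjoint slabs, on which the second coordinate lies in $[\rho_j,4\rho_j]$. Moreover $\bar N_j^2$ is constant if $m=0$, and at most $\rho_j^m$ if $m>0$. This proves the derivative bounds in Theorems 2 and 3.

*Isoperimetry.* Suppose that $\rho_j\le|x|<\rho_{j+1}$, and drop the index $j$. By (C.4), the earlier terms contribute at most $\log|x|$ to $|h|$ and at most $|x|\log|x|$ to $u$. For large $|x|$, Lemma C.2 with $\nu=\langle x\rangle^{p-2}/\bar N$ gives

$$|h(x)|\ge c\big(|x|^{p-1}+\rho\bar N\min\{f,1\}\big).$$

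In the case of Theorem 3, $|h|\to\infty$ and the Hessian is bounded, so (PI) holds.

If $p=2$, then $|x|^2/2\le u\le C|x|^2+\rho^2\bar Nf$. The last term is at most $|x|\cdot\rho\bar Nf$ when $f\le1$. By (C.2), it is at most $C(\rho\bar N)^2+\rho\bar N|x|$ when $f\ge1$. In both cases $u\le C|h|^2$, so (LSI) holds by Lemma A.3.

### C.4. The rescaled chain

Fix a large $j$ and drop the index. Set

$$\epsilon=\frac{\rho^{a-2}}{\bar N},\qquad\sqrt\lambda=\frac1{\epsilon\rho^{2\ell}},\qquad\tau=\lambda\rho^{a-2},\qquad\eta=\rho^{-a}.$$

Then $R\le\rho$, and $\lambda\to0$ as $j\to\infty$. From now on, $o(1)$ denotes a quantity that is uniformly small, for fixed $\delta$, once

$$1/M,\qquad\bar N/\rho,\qquad\bar N^2\tau/\eta=\bar N^4\rho^{2-4\ell} \tag{C.5}$$

are small. If $m>0$, all three tend to zero because $m<2$ and $2\ell>m+1$. If $m=0$, take $M$ large and then $j$ large.

The chain $X_n=\theta_n/\rho$ has increments $\tau b(X_n)+\sqrt{2\tau\eta}\,\xi_{n+1}$, where $b(X)=-\rho^{1-a}h_\lambda(\rho X)$. On $\{1/2\le|X|\le C\}$, both schemes satisfy

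$$b=-\gamma\nabla f-A|X|^{a-2}X+o(1),\qquad\gamma=\frac1{\epsilon+|X|^{2\ell}}. \tag{C.6}$$

Let $\mathcal D=\{E<1/4,\ y>2\}$ and $e_i^*=\omega/(2\Theta M^i)$. Completing squares with (C.1) shows that, on $\mathcal D$,

$$f=y+\omega t+S(t)\chi(s)+\widetilde E+\text{constant},$$

where $\widetilde E$ is $\Theta NE$ with each $e_i^2$ replaced by $(e_i-e_i^*)^2$. We measure progress on $\mathcal D$ by

$$q=q_0(s,t)-\kappa\widetilde E .$$

The second term makes climbing the wall of the tube count as moving backward.

**Lemma C.3.** *If $\kappa$ is small enough, then on $\{X\in\mathcal D:\delta N\le q\le N/2\}$,*

$$\mathcal J:=b\cdot\nabla q-\beta(q)|\nabla q|^2\ge c(1+|\nabla q|^2).$$

*Proof.* Put $\Pi=\nabla\widetilde E$ and write $b=\hat b-\gamma\Pi$. On $\mathcal D$, the vectors $\hat b$ and $\nabla q_0$ are bounded and $0<\gamma_0\le\gamma\le1$, with bounds independent of $\kappa$. With $\mathcal J_0=\hat b\cdot\nabla q_0-\beta(q)|\nabla q_0|^2$, we have

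$$\mathcal J=\mathcal J_0+\kappa(\gamma-\kappa\beta)|\Pi|^2-\kappa\,\hat b\cdot\Pi-(\gamma-2\kappa\beta)\,\Pi\cdot\nabla q_0 .$$

For small $\kappa$, we have $0\le\gamma-2\kappa\beta\le2$, and Young's inequality gives

$$\mathcal J\ge\mathcal J_0-\frac{c_3}4+\frac{\kappa\gamma_0}2|\Pi|^2-(\gamma-2\kappa\beta)\,\Pi\cdot\nabla q_0. \tag{C.7}$$

This proves the claim when $|\Pi|$ exceeds a large constant $\Gamma$.

Suppose that $|\Pi|\le\Gamma$. Put $T_i=2\Theta N(e_i-e_i^*)$ and $T_{k+1}=0$. Then

$$\partial_{\phi_i}\widetilde E=T_i-MT_{i+1},\qquad\partial_y\widetilde E=-M\phi_0'T_1+\Theta NQ'(y-3). \tag{C.8}$$

The two terms in $\partial_y\widetilde E$ are never both nonzero. Together with the bounds on $\partial_{r_i}\widetilde E$ and $\partial_s\widetilde E$, this shows that each $r_i-1$ and each of the three values of $Q'$ is $O(1/N)$. The arguments of $Q$ are therefore at most $o(1)$. Since $Q(x)\le xQ'(x)$, we get

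$$\widetilde E=\sum_i\frac{T_i^2}{4\Theta N}+o(1).$$

Reading (C.8) downward from $i=k$ gives $T_i=O(M^{k-i})$. Thus $\widetilde E=o(N)$ and $q=N\phi_0(y)+o(N)$. It follows that $\phi_0(y)\in[\delta/2,3/4]$, so $\phi_0'(y)$ is bounded below in terms of $\delta$.

We may now read (C.8) upward, starting from the equation for $\partial_y\widetilde E$. This gives $T_i=o(1)$ for every $i$. Hence $\widetilde E=o(1)$ and $q=q_0+o(1)$.

The vectors $\nabla s,\nabla y,\nabla t$ are orthogonal, $|\nabla t|=1/r_k=1+o(1)$, and $X\cdot\nabla t=0$. Lemma C.1 with $\sigma^2=y^2+\sum r_i^2$ therefore gives $\mathcal J_0\ge c_3-o(1)$. Its sign conditions give

$$\Pi\cdot\nabla q_0=\partial_s\widetilde E\,\partial_sq_0+T_kr_k^{-2}\,\partial_tq_0\le o(1).$$

By (C.7), $\mathcal J\ge c_3/2$. Since $|\nabla q|\le C$ here, the claim follows. ∎

### C.5. The mass of the entrance

Define the *entrance* $\mathcal E=\{X\in\mathcal D:\delta N<q<\delta N+2\}$.

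**Lemma C.4.** *With $c_4=\min\{1,\bar\beta/4\}$, we have $\pi_\lambda(\rho\mathcal E)\le e^{(C-c_4N)/\eta}$.*

*Proof.* Define the decreasing function

$$\Phi(v)=\int_v^\infty\exp\Big(-\frac1\eta\int_{\delta N}^{v'}\beta\Big)dv' .$$

Periodicity of $\beta$ gives $\Phi(v)\le e^{(C-\bar\beta(v-\delta N))/\eta}$, and $|\Phi'|\ge e^{-C/\eta}$ on $[\delta N,\delta N+2]$. Also

$$\Phi''=\frac\beta\eta|\Phi'|,\qquad|\Phi'''(v+x)|\le C\eta^{-2}e^{C|x|/\eta}|\Phi'(v)| .$$

Let $W=\Phi(\max\{q,\delta N\})$ on $\mathcal D$, and $W=\Phi(\delta N)$ elsewhere. Writing $P$ also for the rescaled kernel, we claim that

$$PW-W\le e^{(C-c_4N)/\eta}-e^{-C/\eta}\mathbf 1_{\mathcal E}. \tag{C.9}$$

Since $W$ is bounded, integrating (C.9) against the invariant law proves the lemma.

Where $W$ is maximal, $PW\le W$. So let $X\in\mathcal D$ with $q(X)>\delta N$. By (C.1), $\phi_0(y)\ge\delta/2$ and $\kappa\widetilde E\le N+o(N)$. Since $\Theta=10/\kappa$, this gives $E\le1/8$. We have $|\nabla E|\le CM$ and $|\nabla q|\le CNM$. So, for some $c_\delta>0$, the ball $B(X,c_\delta/M)$ lies in $\mathcal D$, and $q$ varies by at most $N/8$ on it.

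On $\mathcal D$ we have $|b|+|\nabla q|+\|\nabla^2q\|\le C\bar N$. Put

$$\Delta=\tau b+\sqrt{2\tau\eta}\,\xi,\qquad\mathcal G=\big\{\sqrt{2\tau\eta}\,|\xi|\le c_\delta/(2M)\big\}.$$

By (C.5), $\tau|b|=o(\sqrt{\tau\eta})$, the point $X+\Delta$ stays in the ball on $\mathcal G$, and $\mathbb P(\mathcal G^c)\le e^{-N/\eta}$. Thus $\mathcal G^c$ contributes at most $e^{(C-N)/\eta}$ to $PW$.

If $q(X)\ge N/2$, then $\mathcal G$ contributes at most $\Phi(3N/8)\le e^{(C-\bar\beta N/4)/\eta}$, and (C.9) holds.

Suppose that $q(X)<N/2$. By (C.5), the increment $\mathsf d=q(X+\Delta)-q(X)$ satisfies, on $\mathcal G$,

$$\mathsf d=\nabla q\cdot\Delta+o(\tau)(1+|\xi|^2),\qquad|\mathsf d|\le o(\eta)(1+|\xi|).$$

Since $\mathcal G$ is symmetric, it follows that

$$\begin{aligned}
\mathbb E[\mathsf d;\mathcal G]&=\tau\,b\cdot\nabla q+o(\tau),\\
\mathbb E[\mathsf d^2;\mathcal G]&=2\tau\eta|\nabla q|^2+o(\tau\eta)(1+|\nabla q|^2),\\
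\mathbb E[|\mathsf d|^3e^{C|\mathsf d|/\eta};\mathcal G]&=o(\tau\eta^2)(1+|\nabla q|^2).
\end{aligned}$$

On $\mathcal G$ we have $W(X+\Delta)\le\Phi(q+\mathsf d)$. Taylor's formula and Lemma C.3 give

$$\mathbb E[W(X+\Delta)-W(X);\mathcal G]\le-\tau|\Phi'(q)|\big(\mathcal J-o(1)(1+|\nabla q|^2)\big)\le-c\tau|\Phi'(q)| .$$

Since $1/\tau$ is at most a power of $\rho$, the right side is at most $-e^{-C/\eta}$ on $\mathcal E$. This proves (C.9). ∎

### C.6. The mass of the center

*Proof of Theorems 2 and 3.* The derivative bounds and the isoperimetric inequalities were proved in Section C.3. To prove escape, we join the center to the entrance by a path of small cost.

*Inside the tube.* Start at $X^1=(0,1,1,\dots,1)$. Keeping $s=0$ and $r_i=1$, do the following:

1. raise $y$ from $1$ to $2$, with all $e_i=0$;
2. at $y=2$, set $e_i=\alpha e_i^*$ and raise $\alpha$ from $0$ to $1$;
3. with $e_i=e_i^*$, raise $y$ until $q=\delta N+1$, and call the endpoint $X^\circ$.

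On the third piece, $q=t=N\phi_0(y)+O(N/M^2)$, so $X^\circ$ exists and has $y<3$. Since $|\nabla q|=o(\rho)$, we have $B(\rho X^\circ,1)\subset\rho\mathcal E$.

On the three pieces we have, respectively,

$$\nabla E=0,\qquad\Theta N\nabla E=\alpha\omega\nabla t,\qquad\nabla\widetilde E=0 .$$

Also $E=0$ on the first piece, and $\phi_0=\phi_0'=0$ on the first two. Thus $|\nabla f|\le C$ along the path. By (C.2) and (C.5), this remains true within distance $3/\rho$ of it.

Each angle increases along the path, by no more than $t$ does. The length is therefore at most $C(1+\delta N)$. By (C.6), the cost in the original coordinates is at most $C(1+\delta N)\rho^a$.

*From the center to the tube.* Join $x\in B(0,\rho)$ to $0$, and $0$ to $\rho X^1$, by segments. These lie in the half-space where $u_j=0$. By (C.2) and (C.4), within distance $3$ of them,

$$|h_\lambda|\le C\rho^{a-1}+g\cdot\big(\langle x\rangle^{p-1}+\log\rho\big).$$

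The logarithm is dominated by $|x|^{p-1}$ outside a ball of polylogarithmic radius. Moreover $g\le\epsilon^\vartheta(\rho/|x|)^{2\ell\vartheta}$, and $2\ell\vartheta<p$. The segments therefore cost at most $C\rho^a+C\rho^p\epsilon^\vartheta$.

*Conclusion.* For large $j$, the step-size condition of Lemma A.2 holds by (A.1) and (C.5). Cover $B(0,\rho)$ by $C\rho^d$ unit balls, and combine Lemmas A.2 and C.4. Recalling that $1/\eta=\rho^a$, we obtain

$$\pi_\lambda\big(B(0,\rho)\big)\le C\rho^d\exp\Big((C+C\delta N-c_4N)\rho^a+C\rho^p\epsilon^\vartheta\Big).$$

Fix $\delta$ so that $C\delta\le c_4/4$. In the first three rows of the table in Section C.3, $\rho^p\epsilon^\vartheta\le\rho^a$. In the last row, (C.3) gives $\rho^p\epsilon^\vartheta=o(N\rho^a)$. So, for $M$ and $j$ large, the right side is at most $e^{-\rho}$. Since $R\le\rho$, the invariant laws escape. ∎

**Remark C.5.** The scheme kTULA [17] has $a=2$ and taming factor $(1+\lambda|x|^{2\ell/\varepsilon_h})^{-\varepsilon_h}$, where $0<\varepsilon_h\le1/2$. Suppose that $2\ell>1$. Use the target built above for $a=2$, with $\lambda^{\varepsilon_h}=1/(\epsilon\rho^{2\ell})$ and $R=\lambda^{-\varepsilon_h/(2\ell)}$. Then $g\le\min\{1,(R/|x|)^{2\ell}\}$ still holds, and (C.6) holds with $\gamma=|X|^{-2\ell}+o(1)$. The new $\tau$ is no larger than before, and $1/\tau$ is still at most a power of $\rho$. These are the only properties of the taming used in Proposition 1 and in this appendix, so the invariant laws of kTULA escape as well.
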